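\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}

\newcommand{\G}{{\mathcal G}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\Ev}{{\mathcal E}}
\newcommand{\HP}{H({\mathcal P})}
\newcommand{\E}{\mathrm{E}}

\title{The Redundancy of Key Trees That Are Never Restructured}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The key management scheme of Sel\c{c}uk and Sidhu places each new member in a
binary key tree according to its withdrawal probability, and never relocates the
other members. Sakai and Yamamoto proved that a large tree grown in this way by
joins has a withdrawal cost within about $0.44\log R+3.65$ of the entropy $H$,
where $R$ is the ratio of the largest probability to the smallest. In this
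paper, we ask how close to the entropy any scheme without relocation can stay
when members also leave. For randomized schemes, and requests that do not depend
on their random choices, it is shown that the minimax expected redundancy is
$\log\log\min\{R,N\}+O(1)$ for groups of at most $N$ members. If the group size
is unrestricted, the lower bound holds even when members withdraw independently
at random and their probabilities are known up to an arbitrarily small positive
relative error. For unrestricted $R$ and $N$, the best guarantee of the form
$(1+\epsilon)H+C$ has $C=\log(1/\epsilon)+O(1)$, and no single scheme without
relocation attains $(1+o(1))H$ as $H\to\infty$.
\end{abstract}

\section{Introduction}

A group that communicates under a common secret key has to replace the key
whenever its membership changes. The Logical Key Hierarchy (LKH) of
Wallner-Harder-Agee \cite{Wallner} and Wong-Gouda-Lam \cite{Wong} arranges the
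members at the leaves of a tree, so that only the keys on one path are replaced.

Poovendran and Baras \cite{Poovendran} related the average cost of a withdrawal
to the entropy $H$ of the normalized withdrawal probabilities. The best static
tree is a Huffman tree, but keeping it optimal would move members around, and
moved members need new keys. For this reason, Sel\c{c}uk and Sidhu \cite{Selcuk}
proposed algorithms which insert a new member and leave the rest of the tree as
it is. Sakai and Yamamoto \cite{Sakai} proved that the first of these
algorithms, and a variant of their own, have bounded redundancy, i.e., cost
minus entropy, when the probabilities stay in a fixed range. The bound for the
former is about $0.44\log R+3.65$, where $R$ is the ratio of the largest
probability to the smallest.\footnote{All logarithms written as $\log$ are
binary.}

These theorems concern trees grown by joins, and actual withdrawals enter
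\cite{Sakai} only in the simulation. However, a scheme that relocates nobody has
no choice to make at a withdrawal. The tree built for a group must therefore
already be good for the subgroups that may remain later. This raises the
question of how small the redundancy of \emph{any} such scheme can be.

In this paper, we answer the question up to an absolute additive constant. For
groups of at most $N$ members, the minimax expected redundancy is
\[
 \log\log\min\{R,N\}+O(1).
\]
Hence the dependence on $R$ can be made exponentially smaller than in
\cite{Sakai}, even with withdrawals, but it cannot be removed. The upper bound
comes from a simple randomized scheme, and the main work is the matching lower
bound. For unrestricted group size, the lower bound remains true when the
members leave independently at random, with probabilities within a factor
$1+\delta$ of those given to the server, for any $\delta>0$. For unrestricted
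$R$ and $N$, we show that the best guarantee of the form $(1+\epsilon)H+C$ has
$C=\log(1/\epsilon)+O(1)$. Furthermore, although every coefficient $1+\epsilon$
is attained by some scheme, no single scheme attains $(1+o(1))H$.

Related problems have been studied for search trees, which must in addition
respect an order on the items. Golin, Iacono, Langerman, Munro, and Nekrich
\cite{Golin} keep an item of weight $w$ at depth $\log(W/w)+O(1)$, where $W$ is
the total weight, by moving subtrees. Our lower bound shows that this guarantee
is impossible in a weighted tree that is never restructured, even in
expectation and without any order constraint. Weighted treaps \cite{Seidel} and
biased zip-zip trees \cite{Gila} are insensitive to past deletions and have
expected depth $O(\log(W/w))$, but their leading coefficient is about $1.39$
already for equal weights. Sen, Tarjan, and Kim \cite{Sen} omit rebalancing
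after deletions in unweighted trees. They still rebalance after insertions, and
they bound the height in terms of the number of past insertions. We know of no
earlier unbounded lower bound on the redundancy of randomized key trees without
relocation.

Throughout the paper, key trees are binary and the cost of a withdrawal is the
depth of the member, as in \cite{Sakai}. The server may use random bits, and the
requests to join and to withdraw are independent of these bits. Our lower bounds
concern only schemes that never restructure the tree, and their additive
constants are large and have not been optimized.

Section II defines the class of schemes. The upper bound is derived in
Section III and the lower bound in Section IV. Section V extends the lower bound
to random withdrawals. Finally, asymptotic optimality for unrestricted
probabilities is treated in Section VI.

\section{Relocation-free Schemes}

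A key tree for a group $\G$ is a rooted tree in which every internal node has
two children and the leaves are the members of $\G$. Each member $M$ comes with
a withdrawal probability $P_M\in(0,1]$. Let $P_{\max}$ and $P_{\min}$ be the
largest and the smallest of these in $\G$, let
$P_\G\equiv\sum_{M\in\G}P_M$, and let $d_M$ be the depth of $M$. The average
normalized withdrawal cost and the entropy are
\begin{equation}
 l\equiv\sum_{M\in\G}\frac{P_M}{P_\G}\,d_M,\qquad
 \HP\equiv\sum_{M\in\G}\frac{P_M}{P_\G}\log\frac{P_\G}{P_M}.
\end{equation}
Both are taken to be zero for the empty group. By the source coding theorem
\cite{Cover}, the \emph{redundancy} $l-\HP$ is nonnegative.

The operation Insert$(M,X)$ of \cite{Selcuk,Sakai} puts a new node in the place
of node $X$, and gives it $X$ and the new leaf $M$ as children. Its inverse,
Delete$(M)$, removes $M$ and puts the sibling of $M$ in the place of their
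parent. We call a scheme \emph{relocation-free} if it starts from the empty
tree, serves every join into a nonempty group by one Insert, and serves every
withdrawal by Delete. The node $X$ may depend in any way on the past, on $P_M$,
and on random bits. All four algorithms in \cite{Sakai}, combined with Delete,
are relocation-free.

For a set $\A$ of leaves of a tree $T$, let $T|\A$ be the tree obtained by
deleting all the other leaves. It does not depend on the order of the deletions.
Its internal nodes are those nodes of $T$ that have a member of $\A$ below each
child.

For trees grown by the first algorithm of Sel\c{c}uk and Sidhu, the bounds of
\cite{Selcuk} and \cite[Theorem 4]{Sakai} are, with rounded constants,
\begin{align}
 l&\le 1.44\,\HP+0.672, \label{old1}\\
 l&<\HP+0.44\log\frac{P_{\max}}{P_{\min}}+3.65, \label{old2}
\end{align}
respectively, where (\ref{old2}) is stated for sufficiently large trees.

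To include withdrawals, we consider request sequences that are fixed in advance.
For $R\ge2$ and $N\ge2$, define the minimax redundancy by
\begin{equation}
 \rho(R,N)\equiv\inf\,\sup\,\bigl(\E[l]-\HP\bigr).
\end{equation}
The infimum is over relocation-free schemes. The supremum is over request
sequences in which any two probabilities have ratio at most $R$ and the group
never has more than $N$ members. Both $l$ and $\HP$ refer to the final group,
and the expectation is over the random bits of the scheme.

Two elementary observations explain this formulation. First, randomness is
necessary even for equal probabilities. After $N$ joins, some leaf has depth at
least $\lceil\log N\rceil$. Keep this leaf and one member from each of
$\lceil\log N\rceil$ subtrees hanging from its path, and let all the others
withdraw. Then $l\ge\frac12\log N$, while $\HP\le\log(\log N+2)$. This applies
to every deterministic scheme, so that (\ref{old1}) and (\ref{old2}) do not
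survive withdrawals. It also applies to every randomized scheme if the requests
may depend on the tree.

Second, the lower bounds of this paper are caused by withdrawals, because the
usual doubling method handles joins alone. Assign a member to phase
$i=\lceil\log P_\G\rceil$, evaluated just after it joins. The lengths
$\lceil\log(2^i/P_M)\rceil$ in phase $i$ satisfy Kraft's inequality, so
prefix-free codewords of these lengths can be assigned online \cite{Chaitin}.
Insert the first member of each phase at the root, and grow the code tree of the
phase there, omitting nodes with one child. Then $d_M\le\log(P_\G/P_M)+3$ at all
times.

\section{A Scheme with Doubly Logarithmic Redundancy}

The scheme combines two classical devices, the Golomb code \cite{Golomb} and the
PATRICIA trie \cite{Morrison} of random strings. Its parameter $K\ge1$ is a
power of two.

\begin{algo}\label{alg}
Let $M$ be a new member.
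\begin{enumerate}
\item Write $e_M\equiv\lfloor-\log P_M\rfloor$ as $qK+r$ with $0\le r<K$.
\item Give $M$ the address that consists of $q$ ones, a zero, the $(\log K)$-bit
representation of $r$, and an infinite sequence of independent fair bits.
\item Insert $M$ so that the key tree is the binary trie of the addresses of
the current members, with all nodes having one child omitted.
\end{enumerate}
\end{algo}

The addresses are distinct with probability one, and their random bits need to
be generated only when they are inspected. Adding an address to such a trie is
one Insert, and removing an address is one Delete. Hence Algorithm \ref{alg} is
relocation-free.

\begin{thm}\label{upper}
After any fixed request sequence, Algorithm \ref{alg} satisfies
\begin{equation}
 \E[d_M]\le\log\frac{P_\G}{P_M}+\frac1K\log\frac{P_{\max}}{P_M}+\log K+4
 \label{updm}
\end{equation}
for every $M\in\G$. Consequently,
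\begin{equation}
 \E[l]\le\HP+\frac1K\min\Bigl\{\HP,\ \log\frac{P_{\max}}{P_{\min}}\Bigr\}
 +\log K+4. \label{upl}
\end{equation}
\end{thm}

\begin{IEEEproof}
The depth $d_M$ is the number of positions at which the address of some other
member first differs from that of $M$. Let $e_{\min}$ and $q_{\min}$ be the
values of $e_M$ and $q$ for a member of probability $P_{\max}$. Among the first
$q$ positions, position $q'+1$ counts only if some member has quotient $q'$.
Since $e_M-e_{\min}<\log(P_{\max}/P_M)+1$, these positions contribute at most
\[
 q-q_{\min}\le\frac{e_M-e_{\min}+K-1}{K}\le\frac1K\log\frac{P_{\max}}{P_M}+1.
\]
The next $1+\log K$ positions contribute at most $1+\log K$.

Let $n'$ be the number of members $M'$ with $e_{M'}=e_M$, including $M$. Each of
them has probability more than $P_M/2$, so $n'\le2P_\G/P_M$. The $i$-th random
position counts with probability at most $\min\{1,n'2^{-i}\}$. Writing
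$\log n'=a+f$ with an integer $a$ and $0\le f<1$, we have
\[
 \sum_{i\ge1}\min\{1,n'2^{-i}\}=a+2^f\le\log n'+1\le\log\frac{P_\G}{P_M}+2.
\]
Adding the three contributions gives (\ref{updm}). We obtain (\ref{upl}) by
averaging, because $P_{\max}/P_M$ is at most $P_\G/P_M$ and at most
$P_{\max}/P_{\min}$.
\end{IEEEproof}

We note that (\ref{updm}) holds for a member who has just joined, so it bounds
the expected joining cost as well.

\section{Lower Bound for All Relocation-free Schemes}

Algorithm \ref{alg} spends $\log K$ levels to separate $K$ classes of members
whose probabilities have different orders of magnitude. A general scheme can mix
the classes, separate them gradually, or separate them at different depths in
different places. We show that all this saves only a constant. The cost is
compared with the entropy node by node, as in Yeung's local redundancy
\cite{Yeung}. In our setting a node may disappear through withdrawals. The main
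point is that if a large node disappears too often, then the branching at that
node carries information about the class, and the total amount of such
information is limited.

Let $h(\cdot)$ be the binary entropy function and let $x_+\equiv\max\{x,0\}$.
Define $\xi(y)\equiv2^{16-y/8}$ and
\begin{equation}
 \phi(y)\equiv
 \begin{cases}
  0, & y\le128,\\
  \int_{128}^{y}(1-\xi(z))\,dz, & y>128.
 \end{cases}
\end{equation}
The function $\phi$ is convex, and its slope lies in $[0,1]$. Since
$\int_{128}^\infty\xi(z)\,dz=8/\ln2<12$, it satisfies
\begin{equation}
 \phi(y)\ge y-140 \label{philow}
\end{equation}
for all $y$. For $0<\theta<1$, let
\begin{equation}
 \Delta(y,\theta)\equiv\phi(y)-\theta\,\phi(y+\log\theta)
   -(1-\theta)\,\phi(y+\log(1-\theta)).
\end{equation}
The first lemma treats a single node. In its application, $Z$ indicates the
child that contains a random member, and $Y$ is the rounded class of that
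member.

\begin{lem}\label{local}
Let $Z\in\{0,1\}$ be a random variable with $\theta=\Pr\{Z=1\}\in(0,1)$, and let
$Y$ be a random variable with finitely many integer values. Put
$F_z(g)\equiv\Pr\{Z=z,\,Y\le g\}$. For $y\ge128$, let
\[
 \gamma\equiv\E\bigl[1-\exp\bigl(-2^{y/2}F_{1-Z}(Y)\bigr)\bigr].
\]
Then it holds that
\begin{equation}
 \gamma+18\,I(Z;Y)\ge\Delta(y,\theta). \label{localineq}
\end{equation}
\end{lem}

\begin{IEEEproof}
By symmetry, we may assume that $\theta\le1/2$.

\emph{Case 1: $\theta\ge2^{-18}$.}
Let $\beta=2^{-y/4}$, which is less than $\theta$. Let $g$ be the least integer
for which both $F_0(g)\ge\beta$ and $F_1(g)\ge\beta$, and let $\Ev$ be the event
$Y\ge g$. Then
\[
 \gamma\ge\Pr\{\Ev\}\,(1-e^{-1/\beta})\ge\Pr\{\Ev\}-\beta.
\]
By the minimality of $g$, we have $\Pr\{Z=z,\,\Ev^c\}<\beta$ for some $z$. Since
$h$ is concave with $h(0)=0$, and $h(\beta)\le2\sqrt\beta$, it follows that
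\[
 H(Z|Y)\le\Pr\{\Ev\}+\Pr\{\Ev^c\}H(Z|\Ev^c)\le\Pr\{\Ev\}+2\sqrt\beta.
\]
Therefore,
\[
 \gamma+I(Z;Y)\ge h(\theta)-3\cdot2^{-y/8}
 \stackrel{(a)}{\ge}(1-\xi(y))\,h(\theta)
 \stackrel{(b)}{\ge}\Delta(y,\theta).
\]
Here $(a)$ holds because $h(\theta)\ge18\cdot2^{-18}>3\cdot2^{-16}$, and $(b)$
holds because the slope of $\phi$ on $(-\infty,y]$ is at most $1-\xi(y)$.

\emph{Case 2: $\theta<2^{-18}$.}
Let $A=\min\{1/\theta,\,2^{y/2}\}$, so that $A\ge2^{18}$. Since $\phi$ is
nonnegative with slope at most one, and $\phi(y)\le y$, we have
\begin{align}
 \Delta(y,\theta)
 &\le\theta\min\Bigl\{\log\frac1\theta,\,y\Bigr\}
     +(1-\theta)\log\frac1{1-\theta} \nonumber\\
 &\le\theta\,(2\log A+\log e)\le3\theta\log A. \label{small}
\end{align}
Let $g$ be the least integer with $F_1(g)\ge\theta/2$, and let $\Ev$ be the
event $Y\ge g$. Then $\Pr\{\Ev|Z=1\}\ge1/2$. Put $\eta=\Pr\{\Ev|Z=0\}$.

If $\eta\ge A^{-1/2}$, we use $A\theta\le1$ and $1-e^{-x}\ge x/2$ on $[0,1]$ to
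obtain
\[
 \gamma\ge(1-\theta)\,\eta\,(1-e^{-A\theta/2})
 \ge\frac{\theta\sqrt A}{8}\ge3\theta\log A,
\]
where the last inequality holds for all $A\ge2^{18}$.

If $\eta<A^{-1/2}$, then $\Pr\{\Ev\}\le\eta+\theta\le2A^{-1/2}$. The data
processing inequality for the divergence, applied to the indicator of $\Ev$,
gives
\begin{align*}
 I(Z;Y)&\ge\theta\,D(P_{Y|Z=1}\|P_Y)
 \ge\theta\Bigl(\frac12\log\frac1{\Pr\{\Ev\}}-1\Bigr)\\
 &\ge\theta\Bigl(\frac14\log A-\frac32\Bigr)\ge\frac{\theta}{6}\log A.
\end{align*}
In both situations, (\ref{localineq}) follows from (\ref{small}).
\end{IEEEproof}

Next, we sum over a tree. Let $K$ be a power of two, and let $T$ be a key tree
with $n$ leaves in which each leaf $M$ has a class $c(M)\in\{0,\dots,K-1\}$. For
a node $X$, let $\V_X$ be the set of leaves in its subtree and let
$n_X=|\V_X|$. For an integer $t\ge0$, define
\begin{equation}
 D_t(M)\equiv\sum_{S}\Bigl[1-\exp\Bigl(-2^{-t}\sum_{M'\in\V_S}
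   4^{-(c(M')-c(M))_+}\Bigr)\Bigr], \label{Dt}
\end{equation}
where $S$ runs over the siblings of the nonroot nodes on the path from the root
to $M$. This will be a lower bound on the expected depth of $M$ after random
withdrawals. Let $D_t$ be the average of $D_t(M)$ over the $n$ leaves.

\begin{lem}\label{global}
For every such tree and every integer $t_0\ge0$, it holds that
\begin{equation}
 \frac1K\sum_{t=t_0}^{t_0+K-1}(D_t+t)\ge\log n-284.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $M$ be a uniformly random leaf. For a power of two $s$, let
$Y_s=\lfloor c(M)/s\rfloor$. For an internal node $X$, condition on $M\in\V_X$
and let $Z$ indicate which child of $X$ contains $M$. Under this condition, put
$\theta_X=\Pr\{Z=1\}$ and $I_X(s)=I(Z;Y_s)$. The quantity $n_XI_X(s)$ equals
$n_XH(Y_s|M\in\V_X)$ minus the same expression for each of the two children.
Since this expression vanishes at the leaves, we have
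\begin{equation}
 \sum_X\frac{n_X}{n}I_X(s)=H(Y_s)\le\Bigl(\log\frac Ks\Bigr)_+, \label{chain}
\end{equation}
where $X$ runs over the internal nodes. Let $y(X,t)=\log n_X-t$. The same
telescoping, together with $\phi(-t)=0$ and (\ref{philow}), gives
\begin{equation}
 \sum_X\frac{n_X}{n}\Delta(y(X,t),\theta_X)=\phi(\log n-t)\ge\log n-t-140.
 \label{tele}
\end{equation}

Write $D_t=\sum_X(n_X/n)\,\gamma(X,t)$, where $\gamma(X,t)$ is the average over
$M\in\V_X$ of the term of (\ref{Dt}) in which $S$ is a child of $X$. If
$y=y(X,t)$ is less than $128$, then $\gamma(X,t)\ge0=\Delta(y,\theta_X)$.
Otherwise, let $s=s(X,t)$ be the power of two with
\begin{equation}
 4s\le y<8s. \label{scale}
\end{equation}
If $\lfloor c(M')/s\rfloor\le\lfloor c(M)/s\rfloor$, then $c(M')-c(M)<s$, and
hence $4^{-(c(M')-c(M))_+}\ge2^{-y/2}$. In the notation of Lemma \ref{local}
with $Y=Y_s$, the child of $X$ that does not contain $M$ has $n_XF_{1-Z}(Y_s)$
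such leaves $M'$. The exponent in (\ref{Dt}) is therefore at least
\[
 2^{-t}\,2^{-y/2}\,n_XF_{1-Z}(Y_s)=2^{y/2}F_{1-Z}(Y_s)
\]
in absolute value. Thus Lemma \ref{local} yields
\[
 \gamma(X,t)\ge\Delta(y(X,t),\theta_X)-18\,I_X(s(X,t)).
\]

For given $X$ and $s$, at most $4s$ integers $t$ satisfy (\ref{scale}). Summing
over $X$ and $t$, and using (\ref{chain}) and (\ref{tele}), we obtain
\[
 \sum_{t=t_0}^{t_0+K-1}(D_t+t)\ge K(\log n-140)-72\sum_{s\le K}s\log\frac Ks.
\]
The last sum is over powers of two, so it is at most
$K\sum_{i\ge0}i2^{-i}=2K$. This proves the lemma.
\end{IEEEproof}

Now we specify the withdrawals. Let $b\ge K$ be an integer and let $m=2^{6b}$.
The members of class $k\in\{0,\dots,K-1\}$ have the withdrawal probability
$P_k\equiv2^{k-K}$. For integers $j$ and $t$ with $-b\le j<K+b$ and $0\le t<K$,
let
\begin{equation}
 n_k\equiv m\,2^{-t}\,4^{-(k-j)_+}. \label{nk}
\end{equation}
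These are integers with $2^b\le n_k\le m$. Let $\G(j,t)$ be a random group that
retains exactly $n_k$ members of class $k$, chosen uniformly and independently
for each $k$. Its entropy $H(j,t)$ is not random, and
\begin{equation}
 H(j,t)\le\log(Km)\le7b. \label{Hsmall}
\end{equation}

\begin{lem}\label{test}
Let $T$ be a random key tree on a fixed group with at least $m$ members in each
of the $K$ classes. Choose $\G(j,t)$ independently of $T$, and let $l(j,t)$ be
the cost of $T|\G(j,t)$. Then there is a pair $(j,t)$ such that
\begin{equation}
 \E[l(j,t)]\ge H(j,t)+\log K-303.
\end{equation}
\end{lem}

\begin{IEEEproof}
By first restricting $T$ to $m$ uniformly chosen members of each class, we may
assume that each class has exactly $m$ members.

The total weight $n_kP_k$ of class $k$ in $\G(j,t)$ is proportional to
$2^{-|k-j|}$. Put $W_j=\sum_{k=0}^{K-1}2^{-|k-j|}$, which is less than $3$. Let
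$r(j,t,k)$ be the expected average depth of the retained members of class $k$,
minus $\log(P_{\G(j,t)}/P_k)$. Then
\begin{equation}
 W_j\bigl(\E[l(j,t)]-H(j,t)\bigr)=\sum_{k}2^{-|k-j|}\,r(j,t,k). \label{mix}
\end{equation}
With $u=k-j$, we have
\begin{equation}
 \log\frac{P_{\G(j,t)}}{P_k}=\log\bigl(W_j2^{|u|}n_k\bigr)
 \le2+|u|+\log m-t-2u_+. \label{self}
\end{equation}

Condition on $T$ and on the event that a given member $M$ of class $k$ is
retained. Since $(n_k-1)/(m-1)\ge n_k/(2m)$, any other member $M'$ is retained
with probability at least
\[
 2^{-t-1}\,4^{-(c(M')-j)_+}\ge2^{-(t+2u_++1)}\,4^{-(c(M')-k)_+}.
\]
A uniformly chosen subset of relative size $p$ misses $a$ given elements with
probability at most $(1-p)^a\le e^{-pa}$, and the classes are sampled
independently. The depth of $M$ in $T|\G(j,t)$ is the number of nodes $S$ in
(\ref{Dt}) for which $\V_S$ has a retained member. Hence its conditional
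expectation is at least $D_{t+2u_++1}(M)$.

Fix $u$ with $|u|\le b$. Then $j=k-u$ is in the allowed range for every class
$k$. Lemma \ref{global} with $n=Km$ and $t_0=2u_++1$, combined with
(\ref{self}), gives
\begin{equation}
 \frac1{K^2}\sum_{k=0}^{K-1}\sum_{t=0}^{K-1}r(k-u,t,k)\ge\log K-287-|u|.
 \label{near}
\end{equation}
For $|u|>b$, we use only that depths are nonnegative. Then (\ref{self}) and
$\log K\le b$ give
\begin{equation}
 r(j,t,k)\ge-(2+|u|+6b)\ge\log K-287-8|u|. \label{far}
\end{equation}
Each value of $u$ occurs for at most $K$ pairs $(j,k)$. Therefore, from
(\ref{mix}), (\ref{near}), and (\ref{far}),
\[
 \sum_jW_j\,\frac1K\sum_t\bigl(\E[l(j,t)]-H(j,t)-\log K+287\bigr)
 \ge-8K\sum_{u=-\infty}^{\infty}|u|\,2^{-|u|}=-32K.
\]
The pairs with $|u|\le1$ alone show that $\sum_jW_j\ge2K$. Hence at least one of
the expressions in parentheses is $-16$ or more.
\end{IEEEproof}

Apply Lemma \ref{test} with $b=K$ to the tree that a relocation-free scheme
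builds when $m$ members of each class join. If the members outside $\G(j,t)$
then withdraw, the key tree becomes $T|\G(j,t)$. All outcomes of $\G(j,t)$ have
the same entropy, so one of them gives a fixed request sequence with
\begin{equation}
 \E[l]\ge\HP+\log K-303,\qquad\HP\le7K. \label{hard}
\end{equation}
This sequence has at most $2^{7K}$ joins, and the ratio of its probabilities is
less than $2^K$. We obtain the following two theorems.

\begin{thm}\label{main}
For all $R\ge2$ and $N\ge2$, the minimax redundancy of relocation-free schemes
satisfies
\begin{equation}
 \log\log\min\{R,N\}-307\le\rho(R,N)\le\log\log\min\{R,N\}+6.
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $\Lambda=\log\min\{R,N\}\ge1$. For the upper bound, let $K$ be the least
power of two with $K\ge\Lambda$, and use (\ref{upl}) with $\HP\le\log N$. The
lower bound is trivial if $\Lambda<7$. Otherwise, use (\ref{hard}) with the
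largest power of two $K\le\Lambda/7$, which satisfies $\log K>\log\Lambda-4$.
\end{IEEEproof}

\begin{thm}\label{trade}
For $0<\epsilon\le1$, let $C(\epsilon)$ be the infimum of the numbers $C$ such
that some relocation-free scheme satisfies $\E[l]\le(1+\epsilon)\HP+C$ after
every fixed request sequence. Then
\begin{equation}
 \log\frac1\epsilon-311\le C(\epsilon)\le\log\frac1\epsilon+5.
\end{equation}
\end{thm}

\begin{IEEEproof}
For the upper bound, use (\ref{upl}) with the least power of two
$K\ge1/\epsilon$. For the lower bound, use (\ref{hard}) with the largest power
of two $K\le1/\epsilon$. Then $\epsilon\HP\le7$ and
$\log K>\log(1/\epsilon)-1$.
\end{IEEEproof}

Theorems \ref{main} and \ref{trade} give the optimal forms of (\ref{old2}) and
(\ref{old1}), respectively, in the presence of withdrawals. We note that
Lemma \ref{test} holds for an arbitrary tree. Hence the lower bounds remain true
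if the server knows all the joins in advance.

\section{Extension to Random Withdrawals}

In Section IV, the numbers of withdrawing members were chosen freely, although
$P_M$ is meant to predict the behavior of $M$. In this section, we assume that
after the initial joins, each remaining member $M$ withdraws in each period with
probability $Q_M$, independently of everything else. The server knows only the
estimate $P_M$, and $l$ and $\HP$ are computed from the estimates as before. It
turns out that an arbitrarily small error of estimation is enough for the lower
bound.

\begin{thm}\label{random}
Let $R\ge2$ and $\delta>0$. For every relocation-free scheme, there are an
initial group with $P_{\max}/P_{\min}\le R$, probabilities $Q_M$ with
$P_M\le Q_M\le(1+\delta)P_M$, and a number $\tau$ such that, after $\tau$
periods,
\begin{equation}
 \E[\,l-\HP\,]\ge\log\log R-305.
\end{equation}
\end{thm}

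\begin{IEEEproof}
Let $K$ be the largest power of two with $K\le\log R$. Let $b$ be large, and put
$m=2^{6b}$ and $\eta=2^{-b/3}$. The initial group has
$m_k=\lceil2m(1-P_k)^{-\tau}\rceil$ members in class $k$. Let $(j,t)$ be the
pair given by Lemma \ref{test} for the tree built by the scheme. With $n_k$ as
in (\ref{nk}), define the true probability $Q_k$ of class $k$ by
\[
 m_k(1-Q_k)^\tau=(1+\eta)\,n_k.
\]
Whatever the pair $(j,t)$ is, we have
\[
 \frac1{3m}\le\Bigl(\frac{1-Q_k}{1-P_k}\Bigr)^{\tau}\le1.
\]
Hence $P_k\le Q_k\le(1+\delta)P_k$ for all $k$, provided that $\tau$ is chosen
large enough in terms of $K$, $b$, and $\delta$.

The number $n_k'$ of survivors in class $k$ is binomial with mean
$(1+\eta)n_k$. By Chebyshev's inequality and $n_k\ge2^b$, the inequalities
\begin{equation}
 n_k\le n_k'\le(1+2\eta)\,n_k,\qquad0\le k<K, \label{counts}
\end{equation}
hold simultaneously with probability at least $1-2K\eta$.

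Condition on any counts that satisfy (\ref{counts}). The survivors of the
classes are then independent uniform subsets, independent of the tree. Choosing
$n_k$ of the survivors uniformly in each class produces $\G(j,t)$, and deletions
do not increase any depth. Therefore, the expected average depth of each class
among the survivors is at least that in $\G(j,t)$. Furthermore, the normalized
weight of each class, and that of each member, differ from those in $\G(j,t)$ by
a factor of at most $1+2\eta$. Thus, under the condition,
\[
 \E[l]\ge\frac{H(j,t)+\log K-303}{1+2\eta},\qquad
 \HP\le(1+2\eta)\bigl(H(j,t)+\log(1+2\eta)\bigr).
\]
By (\ref{Hsmall}), $\eta H(j,t)\to0$ as $b\to\infty$. When (\ref{counts}) fails,
we still have $l\ge\HP$. Hence $\E[\,l-\HP\,]\ge\log K-304$ for large $b$, and
the theorem follows from $\log K>\log\log R-1$.
\end{IEEEproof}

The withdrawals in this model are independent of the random bits of the server.
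Hence Algorithm \ref{alg} attains $\log\log R+6$, and Theorem \ref{random} is
tight up to a constant. The initial group in the proof grows as $\delta$
decreases, and we leave open the case $\delta=0$ of exactly known probabilities.

\section{Asymptotic Optimality for Unrestricted Probabilities}

For fixed $R$, Algorithm \ref{alg} has bounded redundancy, so it is
asymptotically optimal in the sense of \cite{Sakai} even with withdrawals. For
unrestricted probabilities, Theorem \ref{trade} provides a scheme for every
coefficient $1+\epsilon$. More precisely, if an upper bound $H_0\ge1$ on the
entropy is known, (\ref{upl}) gives the redundancy $\log H_0+6$. One might
therefore expect a single scheme with redundancy $O(\log\HP)$, or at least
$o(\HP)$. The following theorem shows that there is none.

\begin{thm}\label{none}
For every relocation-free scheme that accepts all probabilities in $(0,1]$,
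there is an $\epsilon>0$ with the following property. For every $H_0$, there is
a fixed request sequence after which
\begin{equation}
 \HP\ge H_0\qquad\text{and}\qquad\E[l]\ge(1+\epsilon)\HP.
\end{equation}
\end{thm}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The reason is that a member who outweighs all the others must be close to the
root. If this holds at every scale of probability, the tree contains long paths
from which successively lighter members branch off. A few heavy members left on
such a path then add a constant fraction to the depth of a large population of
lighter members.

\appendix[The Proof of Theorem \ref{none}]

Let $d(M;\A)$ denote the depth of $M$ in $T|\A$. We use the following lemma.

\begin{lem}\label{cells}
Let $\A\ne\emptyset$ and $\B$ be disjoint sets of leaves of a key tree $T$, with
$|\B|\le w$ and $w\ge1$. Then
\begin{equation}
 \frac1{|\A|}\sum_{M\in\A}d(M;\A\cup\B)\ge
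 \frac1{|\A|}\sum_{M\in\A}d(M;\B\cup\{M\})+\log\frac{|\A|}{4w}.
\end{equation}
\end{lem}

\begin{IEEEproof}
If $\B$ is empty, this follows from the source coding theorem. Otherwise, for
each $M\in\A$, the tree $T|(\B\cup\{M\})$ arises from $T|\B$ by Insert$(M,X)$
for one of its fewer than $2w$ nodes $X$. Partition $\A$ into sets $\A_X$
accordingly. For $M\in\A_X$, the node $X$ has $d(M;\B\cup\{M\})-1$ proper
ancestors in $T|\B$. Each of them, regarded as a node of $T$, has all of $\A_X$
below the same child. It is therefore an ancestor of $M$ that is not a node of
$T|\A_X$. Hence
\[
 d(M;\A\cup\B)\ge d(M;\B\cup\{M\})-1+d(M;\A_X).
\]
The average of the last term over $\A_X$ is at least $\log|\A_X|$. By the
convexity of $x\log x$, its average over $\A$ is at least $\log(|\A|/(2w))$.
\end{IEEEproof}

Fix a scheme. For each positive integer $K$, let $K$ members of each class
$k\in\{0,\dots,K-1\}$ join, where class $k$ has probability $P_k=2^{k-K}$. Let
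$T$ be the resulting random tree. Choose a uniformly random member $M_k$ from
each class, independently of each other and of $T$, and put
\[
 a_k\equiv d(M_k;\{M_0,\dots,M_k\}).
\]
By a diagonal argument, there is a sequence of values $K\to\infty$ along which
the limit
\[
 \alpha_d\equiv\lim\frac1K\sum_{k=0}^{K-1}\Pr\{a_k=d\}
\]
exists for every $d\ge0$. From now on, $K$ belongs to this sequence. Note that
$\alpha_0=0$, since $a_k=0$ only for $k=0$.

Let $w\ge2$ be an integer and let $K\ge4^w$. Let $\A_k$ consist of $M_k$ and
$4^w-1$ further members of class $k$, chosen uniformly. Given $\A_k$, the member
$M_k$ is uniform in $\A_k$. Define
\[
 \B_k\equiv\{M_i: k<i\le\min\{k+w,K-1\}\},\qquad
 \G_k\equiv\{M_0,\dots,M_{k-1}\}\cup\A_k\cup\B_k,
\]
and let $l_k$ be the cost of $T|\G_k$. The members of $\G_k$ outside $\A_k$ have
total weight less than $2^{w+1}P_k$, so their share of the weight is less than
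$2^{1-w}$. Among them, the $i$-th heaviest has conditional probability at most
$2^{1-i}$, so their conditional entropy is bounded by an absolute constant.
Hence the entropy of $\G_k$, which is not random, is
\begin{equation}
 \HP=2w+o(1)\qquad(w\to\infty), \label{Hw}
\end{equation}
uniformly in $k$ and $K$. It suffices to find $\epsilon>0$ such that, for every
large $w$, some $K$ and $k$ satisfy $\E[l_k]\ge(1+\epsilon)\HP$. Indeed, some
outcome of $\G_k$ then satisfies the same inequality, and we let all the other
members withdraw.

\emph{Case 1: $\alpha_d=0$ for all $d$.}
In this case, $\frac1K\sum_k\E[a_k]\to\infty$. Since
$\E[l_k]\ge(1-2^{1-w})\E[a_k]$, the expected cost is unbounded for each fixed
$w$, and we can take $\epsilon=1$.

\emph{Case 2: $\alpha_d>0$ for some $d$.}
Let $d\ge1$ be the least such index, and let $\alpha=\alpha_d$. Neither depends
on $w$. The tree $T|\{M_0,\dots,M_k\}$ arises from $T|\{M_0,\dots,M_{k-1}\}$ by
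inserting $M_k$ at a node of depth $a_k-1$. Form $\lfloor K/w\rfloor$ disjoint
windows of $w$ consecutive classes, and call a window \emph{good} if $a_k\ge d$
for all its classes. For fixed $w$, the expected fraction of good windows tends
to one by the minimality of $d$. For a good window, let $J$ be the number of its
classes with $a_k=d$, and put $J=0$ for the other windows. The average of
$\E[J]$ over the windows tends to $\alpha w$.

Just before a good window, the tree of the representatives has at most $2^{d-1}$
subtrees rooted at depth $d-1$. Every insertion in the window takes place in one
of these subtrees, and $a_k=d$ means that $M_k$ is inserted at its current root.
Suppose that $k_1<\dots<k_v$ are the classes of the window inserted at the root
of the same subtree. Each of $M_{k_{i+1}},\dots,M_{k_v}$ then branches off at a
different ancestor of $M_{k_i}$, and all of them belong to $\B_{k_i}$. Thus
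$f_k\equiv d(M_k;\B_k\cup\{M_k\})$ satisfies $f_{k_i}\ge v-i$, and these classes
contribute at least $v(v-1)/2$ to $\sum_kf_k$. By the Cauchy--Schwarz inequality
over the subtrees, every window satisfies
\[
 \sum_{k\text{ in the window}}f_k\ge\frac{J^2}{2^d}-\frac w2.
\]
Averaging over the windows and applying Jensen's inequality, we obtain
\[
 \liminf_{K\to\infty}\frac1K\sum_{k}\E[f_k]\ge\frac{\alpha^2}{2^d}\,w-\frac12.
\]
Hence there are $K\ge4^w$ and $k$ with $\E[f_k]\ge\alpha^22^{-d}w-1$.
Lemma \ref{cells}, applied to $\A_k$ and $\B_k$, now gives
\[
 \E[l_k]\ge(1-2^{1-w})\Bigl(\Bigl(2+\frac{\alpha^2}{2^d}\Bigr)w-\log w-3\Bigr).
\]
By (\ref{Hw}), the right side exceeds $(1+\epsilon)\HP$ for
$\epsilon=\alpha^22^{-d-2}$ and all sufficiently large $w$. This completes the
proof.

\begin{thebibliography}{99}

\bibitem{Wallner}
D.~Wallner, E.~Harder, and R.~Agee, ``Key management for multicast: Issues and
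architectures,'' RFC 2627, 1999.

\bibitem{Wong}
C.~K.~Wong, M.~Gouda, and S.~S.~Lam, ``Secure group communications using key
graphs,'' \emph{IEEE/ACM Trans. Networking}, vol.~8, no.~1, 2000.

\bibitem{Poovendran}
R.~Poovendran and J.~S.~Baras, ``An information-theoretic approach for design
and analysis of rooted-tree-based multicast key management schemes,''
\emph{IEEE Trans. Inform. Theory}, vol.~47, no.~7, 2001.

\bibitem{Selcuk}
A.~A.~Sel\c{c}uk and D.~Sidhu, ``Probabilistic methods in multicast key
management,'' in \emph{Information Security (ISW 2000)}, LNCS 1975, Springer,
2000.

\bibitem{Sakai}
H.~Sakai and H.~Yamamoto, ``Asymptotically optimal tree-based group key
management schemes,'' arXiv:cs/0507001, 2005.

\bibitem{Golin}
M.~Golin, J.~Iacono, S.~Langerman, J.~I.~Munro, and Y.~Nekrich, ``Dynamic trees
with almost-optimal access cost,'' arXiv:1806.10498, 2018.

\bibitem{Seidel}
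R.~Seidel and C.~R.~Aragon, ``Randomized search trees,'' \emph{Algorithmica},
vol.~16, 1996.

\bibitem{Gila}
O.~Gila, M.~T.~Goodrich, and R.~E.~Tarjan, ``Zip-zip trees: Making zip trees
more balanced, biased, compact, or persistent,'' arXiv:2307.07660, 2023.

\bibitem{Sen}
S.~Sen, R.~E.~Tarjan, and D.~H.~K.~Kim, ``Deletion without rebalancing in binary
search trees,'' \emph{ACM Trans. Algorithms}, vol.~12, no.~4, 2016.

\bibitem{Cover}
T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd~ed.,
Wiley, 2006.

\bibitem{Chaitin}
G.~J.~Chaitin, ``A theory of program size formally identical to information
theory,'' \emph{J. ACM}, vol.~22, no.~3, 1975.

\bibitem{Golomb}
S.~W.~Golomb, ``Run-length encodings,'' \emph{IEEE Trans. Inform. Theory},
vol.~12, no.~3, 1966.

\bibitem{Morrison}
D.~R.~Morrison, ``PATRICIA---Practical algorithm to retrieve information coded
in alphanumeric,'' \emph{J. ACM}, vol.~15, no.~4, 1968.

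\bibitem{Yeung}
R.~W.~Yeung, ``Local redundancy and progressive bounds on the redundancy of a
Huffman code,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, no.~3, 1991.

\end{thebibliography}

\end{document}
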